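\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\var}{var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\OOB}{\mathrm{errOOB}}
\newcommand{\Rt}{R_{\mathrm{thin}}}
\newcommand{\Rf}{R_{\mathrm{full}}}
\newcommand{\ii}{\mathrm{i}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{A sharp threshold for the out-of-bag error\\ of Fr\'echet random forests in bounded metric spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
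The out-of-bag (OOB) error is the usual measure of the accuracy of a random forest. Fr\'echet random forests, whose outputs lie in a metric space, also rely on it. However, they aggregate trees by a Fr\'echet mean, which need be neither unique nor continuous, and the guarantees known for linear aggregation do not apply. In this paper, we determine the worst-case accuracy of their OOB error. The target is the prediction error of the trained forest thinned to OOB size, each tree being kept with probability $1/e$. For $n$ observations and $q\ge\log n$ trees with pure leaves, the mean squared estimation error is $O(q\log n/(n\log\log n))$ in every bounded separable output space, whatever the inputs, the distribution and the splitting rule. For $q\le\exp(n^{1/3})$, this order, capped at one, is attained in a fixed compact doubling space with a specially designed split function. In this range, the OOB error is thus uniformly consistent if and only if $q=o(n\log\log n/\log n)$. With ordinary 2-means splits, it can fail once $q\ge3n\log n$. Finally, for arbitrary base predictors, we characterize the bounded separable spaces in which the OOB error is uniformly consistent for the error of the whole forest, however $n$ and $q$ tend to infinity.
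\end{abstract}

\section{Introduction}

A random forest \citep{breiman} comes with its own estimate of its prediction error. Each observation is predicted by the trees whose bootstrap sample does not contain it, and the resulting losses are averaged. This out-of-bag (OOB) error requires no test set and no further training.

\citet{capitaine} extended forests to inputs and outputs in metric spaces, such as curves, images and shapes. In their Fr\'echet random forests, a node is split by comparing distances to two representatives, and the trees are aggregated by a Fr\'echet mean. Their study of heterogeneous inputs and their real data analysis are both evaluated with OOB predictions. Their theory concerns single partitions of $\mathbb{R}^p$, and leaves open whether this evaluation can be trusted. The difficulty lies in the aggregation. On a sphere, or for curves with the Fr\'echet distance, a very small change in a sample can move its Fr\'echet mean far away. Removing one observation may then change the forest a great deal.

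On one hand, the question is well understood for linear aggregation. Leave-one-out estimates are accurate for stable algorithms \citep{rogers,bousquet,bayle}, and \citet{soloffa} proved that bagging makes any bounded real-valued predictor stable. \citet{soloffb} extended this to averages in Hilbert spaces and in some Banach spaces. Consequences for prediction intervals were obtained by \citet{wang} and \citet{liang}. On the other hand, the theory of forests with metric outputs relies on assumptions about the trees or the model. \citet{qiu} and \citet{bulte} proved the consistency of forest-weighted Fr\'echet means with Euclidean inputs, and \citet{serrano} established the asymptotic coverage of OOB prediction balls under regularity conditions. We know of no published guarantee for the OOB error that holds in all bounded metric spaces and for all splitting rules.

Our main contribution is such a guarantee, together with a matching lower bound. Consider $q\ge\log n$ trees with pure leaves, grown on bootstrap samples of $n$ observations. An OOB prediction uses about $q/e$ of them, so we compare the OOB error with the prediction error of the forest in which each tree is kept with probability $1/e$. For $q\le\exp(n^{1/3})$ and output spaces of diameter one, the largest possible mean squared difference is of exact order
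\[
\min\left\{1,\ \frac{q\log n}{n\log\log n}\right\}.
\]
The upper bound needs no honesty, no subsampling, no uniqueness of Fr\'echet means and no consistency of the forest. The lower bound shows that, in a general metric space, growing too many trees can invalidate the OOB error. It uses an artificial split function, but we show that failure also occurs with the standard ones when $q\ge3n\log n$. Our second contribution is to identify the bounded output spaces in which this never happens, for any base predictor, and in which the error of the whole forest is estimated. They are those where approximate Fr\'echet means are uniformly close to one another.

Fr\'echet random forests are recalled in Section~\ref{sec:frf}. Section~\ref{sec:theory} contains the results, and Section~\ref{sec:disc} discusses their limitations. The proofs are given in the appendices.

\section{Fr\'echet random forests}
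\label{sec:frf}

\subsection{Fr\'echet means and maximal trees}

Let $(\Y,d)$ be a bounded separable metric space. The Fr\'echet function and the Fr\'echet variance of a probability measure $\mu$ on $\Y$ are
\[
F_\mu(y)=\int d^2(y,y')\,\mu(dy'),\qquad V(\mu)=\inf_{y\in\Y}F_\mu(y).
\]
A Fr\'echet mean is a minimizer of $F_\mu$. For a finite list of points, these notions refer to its empirical measure. We assume that a measurable map $\mathcal{M}$ assigns a Fr\'echet mean to every nonempty list, and a fixed point to the empty list. Uniqueness is not assumed.

The learning sample is made of i.i.d.\ pairs $Z_i=(X_i,Y_i)\in\mathcal{X}\times\Y$, $1\le i\le n$, with distribution $P$, where $\mathcal{X}$ is a product of $p$ metric spaces. Following \citet{capitaine}, a \emph{split function} maps the values of one input variable in a node to two representatives, possibly at random. Each input then goes to the side of the closer representative. The user is free to choose this function. The standard choices are the 2-means algorithm and the extremely randomized rule, which tries \texttt{ntry} random pairs of observed values. Among \texttt{mtry} random variables, the split that most decreases the Fr\'echet variance of the outputs is retained.

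A tree is \emph{maximal} if each leaf is nonempty and pure, that is, if its observations share one output. This output is the prediction in the leaf. With the standard split functions, a tree can be grown until it is maximal as soon as the $X_i$ are distinct.

\subsection{Aggregation and OOB error}

We write $[n]=\{1,\dots,n\}$. A \emph{base predictor} is any measurable map $T(x;z_1,\dots,z_n,\theta)\in\Y$, where $\theta$ is a random seed. Randomized Fr\'echet trees are an example. Let the bags $S_l=(s_{l1},\dots,s_{ln})$, $l\in[q]$, be uniform on $[n]^n$, and let $\Theta_l$ be identically distributed seeds. Bags, seeds and observations are all independent. The $l$-th tree and the sub-forest indexed by $A\subset[q]$ are
\[
T_l(x)=T(x;Z_{s_{l1}},\dots,Z_{s_{ln}},\Theta_l),\qquad f_A(x)=\mathcal{M}\big((T_l(x))_{l\in A}\big).
\]
The Fr\'echet random forest is $f_{[q]}$. For $z=(x,y)$, let $\ell(z,A)=d^2(y,f_A(x))$. With $A_i=\{l: i\notin S_l\}$, the OOB error is
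\[
\OOB=\frac1n\sum_{i=1}^n\ell(Z_i,A_i).
\]

\section{Theory}
\label{sec:theory}

We first specify what the OOB error should estimate. We then give the upper bound, show that it is attained, and describe the output spaces in which the number of trees needs no restriction.

\subsection{Problem}

The prediction error of a trained sub-forest is $R(A)=\int\ell(z,A)\,P(dz)$. We consider
\[
\Rf=R([q]),\qquad \Rt=\sum_{A\subset[q]}e^{-|A|}(1-e^{-1})^{q-|A|}R(A).
\]
Both are random, since they depend on the learning sample and on the trees actually grown. The second is the error of the \emph{thinned forest}, which keeps each tree with probability $1/e$ before making a prediction.

The two targets have to be distinguished. Take $\Y=\{0,1\}$, where the Fr\'echet mean is a majority vote, and $Y=1$. Suppose that each base predictor returns $1$ with probability $1/2+q^{-1/2}$, independently of everything else. As $n,q\to\infty$, the central limit theorem gives $\E\Rf\to\Prob(\mathcal{N}(0,1)>2)$, whereas $\E\,\OOB\to\Prob(\mathcal{N}(0,1)>2/\sqrt e)$. Hence, in a general space, we take $\Rt$ as the target. We return to $\Rf$ in Section~\ref{sec:wellposed}.

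\subsection{An upper bound for all bounded output spaces}

Our main result uses a single property of the trees.

\begin{theorem}
\label{T1}
Let $n\ge16$, $q\ge1$ and $\log n\le B\le\sqrt n$. Assume that:
\begin{enumerate}
\item[\textbf{P1.}] $\Y$ is separable and has finite diameter.
\item[\textbf{P2.}] For almost every learning sample and every $x$, the prediction $T_l(x)$ takes at most $e^B$ values as the bag and the seed vary.
\end{enumerate}
Then, for a universal constant $C$,
\begin{equation}
\label{eq:upper}
\E(\OOB-\Rt)^2\le C\diam(\Y)^4\,\frac Bn\left(\frac{q}{\log B}+\sqrt q\right).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{A1}.
\end{proof}

A maximal tree predicts one of $Y_1,\dots,Y_n$, so \textbf{P2} holds with $B=\log n$, however its splits use the outputs. If the leaves contain between $1$ and $k$ bootstrap draws, one can take $B=k\log(n+1)$, provided this is at most $\sqrt n$. The proof applies unchanged to any measurable aggregation map $\mathcal{M}$ and any bounded loss. It therefore covers approximate Fr\'echet means, and forests built with one distance and evaluated with another.

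The idea is that a prediction reveals at most $B$ units of information about its bag, hence about $B/n$ on a typical observation. This alone suggests the condition $qB=o(n)$. The factor $\log B$ is gained because the effects of different observations are nearly orthogonal, so that a single loss cannot react to most of them at once.

Several ingredients have antecedents. The information bound is a version of the level inequalities for Boolean functions \citep{talagrand}, and is related to the stability bound for probability vectors of \citet{soloffb}. Traces and Frobenius norms control $\chi^2$ distances in a similar way in \citet{acharya}. The reduction of a leave-one-out covariance to a stability term follows \citet{rogers} and \citet{bayle}.

\subsection{A matching lower bound}

\begin{theorem}
\label{T2}
There are a compact metric space $\Y^*$ of finite doubling dimension and constants $c>0$, $n_0$ with the following property. For all $n\ge n_0$ and $\log n\le q\le\exp(n^{1/3})$, there are a distribution $P$ with one Euclidean input variable and outputs in $\Y^*$, and a randomized split function, such that the Fr\'echet random forest of $q$ maximal trees satisfies
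\[
\E(\OOB-\Rt)^2\ge c\min\left\{1,\frac{q\log n}{n\log\log n}\right\}.
\]
This holds for every choice $\mathcal{M}$ of Fr\'echet means, and also with $\Rf$ in place of $\Rt$.
\end{theorem}
\begin{proof}
See Appendix~\ref{A2}.
\end{proof}

In the construction, each tree uses its prediction to send about $\log n$ noisy signs, and the Fr\'echet mean decodes from them the parity of a count. Parity is a classical obstacle to leave-one-out estimation \citep{kearns}. Recovering it block by block from noisy messages is in the spirit of \citet{gallager} and \citet{goyal}.

\begin{corollary}
\label{C1}
Let $\mathcal{E}(n,q)$ be the supremum of $\E(\OOB-\Rt)^2$ over all input spaces, separable output spaces of diameter at most one, distributions, and Fr\'echet random forests of $q$ maximal trees. There are universal constants $c,C>0$ such that, for $n$ large enough and $\log n\le q\le\exp(n^{1/3})$,
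\[
c\min\left\{1,\frac{q\log n}{n\log\log n}\right\}\le\mathcal{E}(n,q)\le C\min\left\{1,\frac{q\log n}{n\log\log n}\right\}.
\]
For $q_n$ in this range, $\mathcal{E}(n,q_n)\to0$ if and only if $q_n=o(n\log\log n/\log n)$.
\end{corollary}
\begin{proof}
Take $B=\log n$ in Theorem~\ref{T1}. Since $q\ge\log n\ge(\log\log n)^2$, we have $\sqrt q\le q/\log B$. Moreover $\mathcal{E}(n,q)\le1$. The lower bound is Theorem~\ref{T2}, after rescaling $\Y^*$.
\end{proof}

At the cost of logarithmic factors, failure also occurs with the standard split functions.

\begin{proposition}
\label{P1}
Let $q_n\ge3n\log n$. Consider forests of $q_n$ maximal trees with $\texttt{mtry}=1$, using either 2-means splits or extremely randomized splits with $\texttt{ntry}=1$. There are finite output spaces $\Y_n$ of diameter $2$, and distributions with $p_n$ independent uniform scalar inputs, such that in probability
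\[
\OOB\to4,\qquad \Rt\to2,\qquad \Rf\to2.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{A3}.
\end{proof}

\subsection{Output spaces without a threshold}
\label{sec:wellposed}

\begin{definition}[Well-posed space]
A point $y$ is a $\delta$-mean of $\mu$ if $F_\mu(y)\le V(\mu)+\delta$. Let $\omega(\delta)$ be the supremum, over all probability measures $\mu$ on $\Y$, of the diameter of the set of $\delta$-means. The space $\Y$ is well-posed if $\omega(\delta)\to0$ as $\delta\to0$.
\end{definition}

By extraction of convergent subsequences, a compact space is well-posed exactly when every probability measure has a unique Fr\'echet mean. Bounded Hadamard spaces are well-posed by the variance inequality \citep{sturm}, and so are bounded closed convex subsets of uniformly convex Banach spaces. Spheres are not. Uniqueness also fails for curves with the Fr\'echet distance: the linear curves from $0$ to $3$ and from $2$ to $3$ have as means all linear curves from $1$ to $t$, $t\in[2,4]$.

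\begin{theorem}
\label{T3}
Let $\Y$ be a bounded separable space with a choice $\mathcal{M}$ of Fr\'echet means. The following are equivalent:
\begin{enumerate}
\item[(i)] $\Y$ is well-posed.
\item[(ii)] $\sup\E(\OOB-\Rf)^2\to0$ as $\min(n,q)\to\infty$, where the supremum is over all input spaces, distributions and base predictors.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{A4}.
\end{proof}

Property \textbf{P2} is not required here, so pruned trees and tied inputs are covered. The implication from (ii) to (i) uses an artificial base predictor and a very large $q$.

\section{Discussion}
\label{sec:disc}

We have determined the worst-case accuracy of the OOB error for Fr\'echet random forests of maximal trees. With $o(n\log\log n/\log n)$ trees, it estimates the error of the thinned forest in every bounded separable output space. Beyond this threshold, a guarantee needs an assumption on the space, the distribution or the splits. Well-posedness of the output space is one such assumption, and it also removes the need for thinning.

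These results have three limitations. First, the lower bounds are worst-case statements. Several experiments of \citet{capitaine} use $q>n$, where Theorem~\ref{T1} is uninformative, but this does not imply that their OOB errors are wrong. The threshold for a given space, such as a sphere or a Wasserstein space, may be higher. Second, for the standard split functions of Proposition~\ref{P1}, we only locate the threshold between the orders $n\log\log n/\log n$ and $n\log n$. Third, Theorem~\ref{T3} is qualitative. It would be interesting to find the optimal rate in terms of the modulus $\omega$.

\appendix

\section{Proof of Theorem~\ref{T1}}
\label{A1}

In all the appendices, $c$ and $C$ denote positive universal constants whose values may change. Here we rescale so that $0\le\ell\le1$. With $\bar R=\frac1n\sum_iR(A_i)$, we bound separately $\OOB-\bar R$ and $\bar R-\Rt$. We will use the following consequence of the binomial formula, for integers $0\le k\le q$ and real $\gamma$:
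\begin{equation}
\label{eq:binom}
|(1+\gamma)^k-1-k\gamma|\le(q\gamma)^2e^{q|\gamma|}.
\end{equation}

\subsection{Two lemmas}

Let $\beta$ be the Bernoulli distribution with parameter $e^{-1}$, and let $\chi(a)=(a-e^{-1})/\sqrt{e^{-1}(1-e^{-1})}$. Then $(1,\chi)$ is an orthonormal basis of $L^2(\beta)$.

\begin{lemma}
\label{L1}
Let $N\in\{n-1,n\}$, let $S$ be uniform on $[N]^n$, and let $\eta_j=\mathbf{1}\{j\notin S\}$. Let $W$ be a random variable on the same probability space with at most $e^B$ values, where $B\ge\log n$. Define
\[
u_j(W)=\E[\chi(\eta_j)\mid W],\qquad v_{ij}(W)=\E[\chi(\eta_i)\chi(\eta_j)\mid W],\qquad G_{ij}=\E[u_iu_j].
\]
Then $\tr G\le CB$, $\|G\|_{\mathrm{op}}\le C$ and $\sum_{i\ne j}\E v_{ij}^2\le CB^2$.
\end{lemma}
\begin{proof}
The multiplicities in $S$ are distributed as $N$ independent Poisson variables of mean one, conditioned on having sum $n$. This event has probability at least $c/\sqrt n$. Hence, if $\pi_w=\Prob(W=w)>0$, the law $Q_w$ of $\eta$ given $W=w$ has density at most $M_w=C\sqrt n/\pi_w$ with respect to $\beta^{\otimes N}$. By Jensen's inequality,
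\[
\int e^{\Xi}\,d\beta^{\otimes N}\le2\quad\Longrightarrow\quad\int\Xi\,dQ_w\le\log(2M_w).
\]
By Hoeffding's inequality, the condition holds for $\Xi=c(\sum_ja_j\chi(\eta_j))^2$ when $\sum a_j^2=1$. It also holds for $\Xi=c|\sum_{i\ne j}a_{ij}\chi(\eta_i)\chi(\eta_j)|$ when $\sum a_{ij}^2=1$. Indeed, by the Hanson--Wright inequality \citep{rudelson}, this quadratic form exceeds $t$ in absolute value with $\beta^{\otimes N}$-probability at most $2e^{-c\min(t,t^2)}$. Choosing $a$ proportional to $u(w)$, and then to $v(w)$, we get
\[
\sum_ju_j(w)^2\le C\log(2M_w),\qquad\sum_{i\ne j}v_{ij}(w)^2\le C\log^2(2M_w).
\]
Now $\Prob(\log(1/\pi_W)>B+t)\le e^{-t}$ and $B\ge\log n$. Taking expectations gives the first and third bounds.

For the second, Jensen's inequality shows that $G$ is dominated, as a quadratic form, by the matrix $(\E\chi(\eta_i)\chi(\eta_j))_{ij}$. Its diagonal entries are bounded. Its other entries are $O(1/n)$, because $\E\eta_j=(1-1/N)^n=e^{-1}+O(1/n)$ and $\E\eta_i\eta_j=(1-2/N)^n=e^{-2}+O(1/n)$.
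\end{proof}

It follows that every matrix $\Gamma$ with $0\preceq\Gamma\preceq G$ satisfies
\begin{equation}
\label{eq:frob}
\tr\Gamma\le CB,\qquad\sum_{i,j}\Gamma_{ij}^2\le\|\Gamma\|_{\mathrm{op}}\tr\Gamma\le CB.
\end{equation}
In the next lemma, $\alpha$ and $\alpha'$ range over a finite set, and $\av$ denotes the average over $\alpha$ or over all pairs $(\alpha,\alpha')$.

\begin{lemma}
\label{L2}
Let $\Gamma$ be positive semidefinite, with $\av\Gamma_{\alpha\alpha}\le C_0B/n$ and $\av\Gamma_{\alpha\alpha'}^2\le C_0B/n^2$. Let $\Psi$ and $K_\alpha$ be square integrable functions on a probability space such that $|\Psi|\le1$, $\langle\Psi,K_\alpha\rangle\le1$ and
\[
\langle K_\alpha,K_{\alpha'}\rangle\le C_0(q\Gamma_{\alpha\alpha'})^2e^{C_0q|\Gamma_{\alpha\alpha'}|}+E_{\alpha\alpha'},\qquad E_{\alpha\alpha'}\ge0.
\]
Then, with $C_1$ depending only on $C_0$,
\[
\av\langle\Psi,K_\alpha\rangle\le C_1\frac{qB}{n\log B}+(\av E_{\alpha\alpha'})^{1/2}.
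\]
\end{lemma}
\begin{proof}
Let $J$ be the set of indices with $C_0q\Gamma_{\alpha\alpha}\le\frac12\log B$. By Markov's inequality, the other indices contribute at most $2C_0^2qB/(n\log B)$ to the average. For $\alpha,\alpha'\in J$, positivity gives $e^{C_0q|\Gamma_{\alpha\alpha'}|}\le\sqrt B$. By the Cauchy--Schwarz inequality, the square of the contribution of $J$ is at most
\[
\big\|\av(\mathbf{1}_{\alpha\in J}K_\alpha)\big\|^2\le C_0^2\frac{q^2B^{3/2}}{n^2}+\av E_{\alpha\alpha'}.
\]
We conclude with $B^{3/4}\le4B/\log B$.
\end{proof}

\subsection{The OOB error and the OOB sub-forests}

Let $g_i=\ell(Z_i,A_i)-R(A_i)$. By exchangeability,
\begin{equation}
\label{eq:cov}
\E(\OOB-\bar R)^2\le\frac1n+\frac{n-1}n\,\E g_1g_2.
\end{equation}
Let $\mathcal{F}$ be generated by $Z_3,\dots,Z_n$, the sets $A_1,A_2$, and the bags and seeds of the trees in $A_1\cap A_2$. It is independent of $(Z_1,Z_2)$. For fixed $z$, the loss $\ell(z,A_1)$ does not involve $Z_1$, and we set
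\[
\psi_1(z)=\E[\ell(z,A_1)\mid\mathcal{F},Z_2].
\]
Let $\psi_1'(z)$ be the same conditional expectation when the trees of $A_1\setminus A_2$ are regrown independently on bags that avoid both $1$ and $2$. The function $\psi_1'$ depends only on $\mathcal{F}$. Define $\psi_2,\psi_2'$ symmetrically, and write $\bar\psi=\psi-\int\psi\,dP$.

Given $(\mathcal{F},Z_1,Z_2)$, the variables $g_1$ and $g_2$ depend on disjoint sets of trees. They are thus independent, with means $\bar\psi_1(Z_1)$ and $\bar\psi_2(Z_2)$. Integrating first over $Z_2$ shows that $\bar\psi_1'(Z_1)$ is orthogonal to $\bar\psi_2(Z_2)$ and to $\bar\psi_2'(Z_2)$. Likewise, $\bar\psi_2'(Z_2)$ is orthogonal to $\bar\psi_1(Z_1)$. Therefore
\begin{equation}
\label{eq:stab}
\E g_1g_2=\E\big[(\bar\psi_1-\bar\psi_1')(Z_1)\,(\bar\psi_2-\bar\psi_2')(Z_2)\big]\le\E\big[(\psi_1-\psi_1')(Z_1)^2\big],
\end{equation}
by the Cauchy--Schwarz inequality, symmetry, and the fact that centering decreases second moments.

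The right-hand side is unchanged if the role of observation $2$ is given to any $j\ge2$. Let $\delta_j$ be the corresponding conditional expectation given the learning sample and $A_1$. It suffices to bound the average of $\delta_2,\dots,\delta_n$.

Under this conditioning, the $k=|A_1|$ trees of $A_1$ have i.i.d.\ bags, uniform on $\{2,\dots,n\}^n$. Their predictions $\mathbf{W}=(W_1,\dots,W_k)$ at $X_1$ are i.i.d.\ with some law $\mu$, and $\ell(Z_1,A_1)=\Phi(\mathbf{W})$. The function $\Phi$ takes values in $[0,1]$ and does not depend on $j$. For a single tree, let $\tau=\Prob(\eta_j=1)\in[1/4,1/2]$ and $h_j(W)=\Prob(\eta_j=1\mid W)-\tau$. The law of $W$ given $\eta_j=a$ has $\mu$-density
\[
\rho_j^a=1+\kappa_ah_j,\qquad\kappa_1=1/\tau,\quad\kappa_0=-1/(1-\tau).
\]
Since $h_j=\sqrt{e^{-1}(1-e^{-1})}\,(u_j-\E u_j)$, the matrix $\Gamma_{ij}=\E h_ih_j$ satisfies $0\preceq\Gamma\preceq G$, and hence \eqref{eq:frob}.

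Let $\nu$ be the following law of a triple $(\eta,W,W')$. The variable $\eta$ is Bernoulli with parameter $\tau$, and $W\sim\mu$ is independent of it. If $\eta=1$ then $W'=W$, and otherwise $W'$ is an independent copy of $W$. For $a,b\in\{0,1\}$, define the $\nu$-density
\[
r_j^{ab}=\eta\,\rho_j^1(W)+(1-\eta)\,\rho_j^a(W)\rho_j^b(W').
\]
In both $\psi_1$ and $\psi_1'$, the trees that avoid $j$ are held fixed. The predictions of the others are integrated against $\rho_j^0$ in $\psi_1$, and against $\rho_j^1$ in $\psi_1'$. Writing the square as a double integral, we obtain in $L^2(\nu^{\otimes k})$
\[
\delta_j=\langle\Psi,K_j\rangle,\qquad\Psi=\Phi(\mathbf{W})\Phi(\mathbf{W}'),\qquad K_j=\sum_{a,b}(-1)^{a+b}(r_j^{ab})^{\otimes k}.
\]
A direct computation gives $\langle r_i^{ab},r_j^{a'b'}\rangle=1+\gamma_{aba'b'}$, where
\[
\gamma_{aba'b'}=\big[\tau\kappa_1^2+(1-\tau)(\kappa_a\kappa_{a'}+\kappa_b\kappa_{b'})\big]\Gamma_{ij}+(1-\tau)\kappa_a\kappa_{a'}\kappa_b\kappa_{b'}\Gamma_{ij}^2.
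\]
As $|\Gamma_{ij}|\le1$, we have $|\gamma_{aba'b'}|\le C|\Gamma_{ij}|$. Moreover,
\[
\langle K_i,K_j\rangle=\sum_{a,b,a',b'}(-1)^{a+b+a'+b'}(1+\gamma_{aba'b'})^k.
\]
In the alternating sum of $1+k\gamma_{aba'b'}$, every term that does not involve all four indices cancels. Only $k(1-\tau)(\kappa_0-\kappa_1)^4\Gamma_{ij}^2$ remains. By \eqref{eq:binom}, we deduce
\[
\langle K_i,K_j\rangle\le C(q\Gamma_{ij})^2e^{Cq|\Gamma_{ij}|}.
\]
Since $\delta_j\le1$, Lemma~\ref{L2} applies with $E=0$. Together with \eqref{eq:cov} and \eqref{eq:stab}, it gives
\begin{equation}
\label{eq:part1}
\E(\OOB-\bar R)^2\le C\frac{qB}{n\log B}.
\end{equation}

\subsection{The OOB sub-forests and the thinned forest}

Fix the learning sample and a test point $z=(x,y)$. Now let $\mathbf{W}=(T_l(x))_{l\in[q]}$, whose coordinates are i.i.d.\ with some law $\mu$. We identify subsets of $[q]$ with vectors $\mathbf{a}\in\{0,1\}^q$, and set
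\[
\phi(\mathbf{W},\mathbf{a})=\ell(z,\mathbf{a})-\int\ell(z,\cdot)\,d\beta^{\otimes q}\in[-1,1].
\]
The difference $\bar R-\Rt$ is the integral over $z$ of $\frac1n\sum_i\phi(\mathbf{W},A_i)$. By Jensen's inequality, it is enough to bound the second moment of this average. The diagonal terms contribute at most $1/n$.

Let $\alpha=(i,j)$ with $i\ne j$. For a single tree, the density of $(W,\eta_i,\eta_j)$ with respect to $\mu\otimes\beta\otimes\beta$ is
\[
r_\alpha(w,a,a')=1+u_i(w)\chi(a)+u_j(w)\chi(a')+v_\alpha(w)\chi(a)\chi(a'),
\]
with the notation of Lemma~\ref{L1} for $N=n$. The function $\Psi=\phi(\mathbf{w},\mathbf{a})\phi(\mathbf{w},\mathbf{a}')$ is orthogonal to all functions of $(\mathbf{w},\mathbf{a})$ alone and to all functions of $(\mathbf{w},\mathbf{a}')$ alone. Hence
\[
\E[\phi(\mathbf{W},A_i)\phi(\mathbf{W},A_j)]=\langle\Psi,K_\alpha\rangle,\qquad
K_\alpha=r_\alpha^{\otimes q}-1-\sum_{l=1}^q\big[u_i(w_l)\chi(a_l)+u_j(w_l)\chi(a_l')\big].
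\]
For $\alpha'=(i',j')$, let $H_{\alpha\alpha'}=\E[v_\alpha v_{\alpha'}]$ and
\[
\Gamma_{\alpha\alpha'}=\langle r_\alpha-1,r_{\alpha'}-1\rangle=G_{ii'}+G_{jj'}+H_{\alpha\alpha'}.
\]
Expanding $r_\alpha^{\otimes q}$ into orthogonal products of the centered factors $r_\alpha-1$ yields
\[
\langle K_\alpha,K_{\alpha'}\rangle=(1+\Gamma_{\alpha\alpha'})^q-1-q\Gamma_{\alpha\alpha'}+qH_{\alpha\alpha'}.
\]
By Lemma~\ref{L1}, $\av H_{\alpha\alpha}\le CB^2/n^2$. Since $H_{\alpha\alpha'}^2\le H_{\alpha\alpha}H_{\alpha'\alpha'}$, we also have $\av|H_{\alpha\alpha'}|\le CB^2/n^2$ and $\av H_{\alpha\alpha'}^2\le CB^4/n^4$. Using \eqref{eq:frob} and $B\le\sqrt n$, we get $\av\Gamma_{\alpha\alpha}\le CB/n$ and $\av\Gamma_{\alpha\alpha'}^2\le CB/n^2$. By \eqref{eq:binom}, Lemma~\ref{L2} applies with $E_{\alpha\alpha'}=q|H_{\alpha\alpha'}|$, so that
\[
\E(\bar R-\Rt)^2\le C\frac{qB}{n\log B}+C\frac{\sqrt q\,B}{n}.
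\]
Combining this with \eqref{eq:part1} proves \eqref{eq:upper}. \qed

\section{Proof of Theorem~\ref{T2}}
\label{A2}

Let $c_0$ be a small universal constant, chosen at the end. Set
\[
L=\lfloor\log_{16}n\rfloor,\qquad m=\left\lfloor\min\left\{\frac{c_0q}{\log L},\frac nL\right\}\right\rfloor,\qquad D=\left\lceil\frac n{4Lm}\right\rceil,\qquad K=\lceil\sqrt m\,\rceil.
\]
All limits are taken as $n\to\infty$, uniformly in $q$. We have $m/\log L\to\infty$ and $m/n\to0$. Since $1/D$ is at least a constant times $\min\{1,q\log n/(n\log\log n)\}$, it suffices to prove a lower bound of order $1/D$.

Define $\lambda\in(0,\pi/2)$ by $\frac n{n-1}\sin\lambda=\pi/K$. For integers $0\le k\le2m$, let
\[
\varphi(k)=\Big(1+\frac k{n-1}(e^{\ii\lambda}-1)\Big)^n.
\]
This is $\E e^{\ii\lambda M}$ for $M$ binomial with parameters $n$ and $k/(n-1)$. In particular $|\varphi(k)|\le1$.

\begin{lemma}
\label{L3}
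There is $c_1>0$, not depending on $c_0$, such that for $n$ large enough, $|\varphi(k)-\varphi(k')|\ge c_1/\sqrt m$ whenever $k-k'$ is odd.
\end{lemma}
\begin{proof}
Let $\zeta=k(e^{\ii\lambda}-1)/(n-1)$. Since $\lambda=O(m^{-1/2})$, we have $\operatorname{Re}\zeta=O(1/n)$ and $\operatorname{Im}\zeta=\pi k/(nK)=O(\sqrt m/n)$. Hence $n\log(1+\zeta)=n\zeta-n\zeta^2/2+O(n|\zeta|^3)$ has a bounded real part, and its imaginary part is $\pi k/K+O(\sqrt m/n)=\pi k/K+o(1/K)$. Thus $|\varphi(k)|\ge c$. If $k-k'$ is odd, it is not a multiple of $2K$, so the arguments of $\varphi(k)$ and $\varphi(k')$ differ by at least $\pi/(2K)$ modulo $2\pi$.
\end{proof}

\subsection{The output space}

Let $\mathbb{T}=\{0\}\cup\{2^{-r}:r\ge1\}$ and $\Y^*=\{+,-,0,1\}\times\mathbb{T}$. We call the first coordinate the branch. Within a branch, the distance is $|t-t'|$. For points $y,y'$ on different branches, with second coordinates $t,t'$, we set
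\[
d^2(y,y')=\begin{cases}4&\text{for the branches $+$ and $-$},\\ 5/2&\text{for the branches $0$ and $1$},\\ 5/4-\varepsilon(y,y')&\text{otherwise},\end{cases}
\]
where $\varepsilon$ is symmetric and $0\le\varepsilon(y,y')\le\min(t,t')/4$.

Any such $\varepsilon$ gives a metric. Distances between branches lie in $[1,2]$, which settles triangles that meet three branches. If two points of one branch have coordinates $t>t'$, they are at distance between $t/2$ and $1/2$, and their distances to a point of another branch differ by at most $t/4$. The space is compact and bi-Lipschitz equivalent to a subset of $\mathbb{R}$, so its doubling dimension is finite.

For each pair $(n,q)$, choose distinct numbers in $\mathbb{T}\cap(0,n^{-2})$: one number $t_{\mathbf{v}}$ for each $\mathbf{v}\in\{\pm1\pm\ii\}^L$, and one number $t_{\mathbf{k}}$ for each $\mathbf{k}\in\{0,\dots,2m\}^L$. Different pairs use disjoint sets of numbers. The points $(\pm,t_{\mathbf{v}})$ are called \emph{signals}, and the points $(\sum_bk_b\bmod2,\ t_{\mathbf{k}})$ are called \emph{decoders}. Between a signal and a decoder of the same pair, we put
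\[
\varepsilon=\varepsilon_{n,q}\Big(6L-\sum_{b=1}^L|v_b-\varphi(k_b)|^2\Big)>0,
\]
with $\varepsilon_{n,q}>0$ small enough. All other values of $\varepsilon$ are zero. This defines $\Y^*$ once and for all, and we now fix $(n,q)$.

Consider a nonempty list of signals, and let $\bar{\mathbf{v}}$ be the average of their vectors. Its Fr\'echet function is less than $5/4$ at the decoders and equal to $5/4$ elsewhere on the branches $0$ and $1$. If both signs have frequency at least $1/3$, it is at least $4/3$ on the branches $+$ and $-$. We deduce:
\begin{enumerate}
\item[(a)] A Fr\'echet mean that lies on the branch $0$ or $1$ is a decoder.
\item[(b)] If both signs have frequency at least $1/3$, every Fr\'echet mean is a decoder, and each of its entries $k_b$ minimizes $|\bar v_b-\varphi(\cdot)|$.
\end{enumerate}

\subsection{The distribution and the split function}

With probability $1/2$, an observation is a \emph{messenger}, and $Y$ is a uniformly chosen signal. Otherwise it is a \emph{player}. A player has a group $g\in[D]$, a bin $b\in[L]$ and a color in $\{0,1\}$, all uniform and independent, and its output is $(\text{color},0)$. Each observation also has an independent tag, uniform on $[n^5]$.

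The input $X$ records all of this information, each possible value being encoded by its own vector of an orthonormal basis. Any division of these vectors into two classes is a valid split. Indeed, it is obtained with the representatives $\mathbf{c}$ and $-\mathbf{c}$, where $\mathbf{c}$ has coordinates $1$ on the first class and $-1$ on the second.

We read a signal as a word of $2L+1$ signs: its branch, then $\operatorname{Re}v_1,\operatorname{Im}v_1,\dots,\operatorname{Re}v_L,\operatorname{Im}v_L$. In a node, let $M_{g,b}$ count with multiplicity the players of group $g$, bin $b$ and color $1$. An impure node is split as follows.
\begin{enumerate}
\item If its messengers carry at least two different signals, consider the first position at which they differ. Every messenger input is sent according to its own sign at this position. For each group $g$, one random sign is drawn, and all player inputs of the group follow it. This sign has mean $0$ for the branch, $\cos(\lambda M_{g,b})$ for $\operatorname{Re}v_b$, and $\sin(\lambda M_{g,b})$ for $\operatorname{Im}v_b$.
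\item If its messengers carry exactly one signal, the inputs of the players observed in the node are separated from all other possible inputs.
\item If it has no messenger, one observed input is separated from all others.
\end{enumerate}
Both children are always nonempty, and $X$ determines $Y$, so the tree is maximal.

Suppose that a bag contains every signal. The first $2L+1$ levels then read the positions in order. The players of a group stay together, so their counts $M_{g,b}$ are those of the whole bag. After rule 2, the predictions are as follows.
\begin{enumerate}
\item[(c)] At a messenger input, the tree predicts the signal of that messenger. At the player inputs of group $g$ that are not in the bag, it predicts one common signal. Given the data and the bag, this signal has a uniform branch in $\{+,-\}$ and satisfies $\E v_b=e^{\ii\lambda M_{g,b}}$.
\end{enumerate}
We generate the random signs from independent uniform variables indexed by tree, group and position. The predictions in (c) can then be defined from these variables and the counts of the bag, whether or not the bag contains every signal. Let $\ell_i^*$ be the OOB losses computed from these ideal predictions, and $\OOB^*$ their average.

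Let $\Omega$ be the event that the tags are distinct and every bag contains every signal. On $\Omega$, $\OOB=\OOB^*$. By the bounded differences inequality, a bag has at least $n/2$ distinct indices except with probability $e^{-cn}$. There are at most $2\sqrt n$ signals, each of probability at least $1/(4\sqrt n)$. Therefore
\[
\Prob(\Omega^c)\le n^{-3}+q\big(e^{-cn}+2\sqrt n\,e^{-\sqrt n/8}\big)=O(n^{-3}).
\]

\subsection{The prediction error and the OOB error}

On $\Omega$, let $A$ be nonempty. A new messenger is predicted exactly by $f_A$. A new player has a new tag with probability at least $1-n^{-4}$, and its prediction then does not depend on its color. By (a), its loss averaged over the color is $5/4+O(n^{-4})$, on whichever branch the prediction lies. Thus $R(A)=5/8+O(n^{-4})$. As $R(\emptyset)$ is deterministic, each of $\Rt$ and $\Rf$ is within $O(n^{-4})$ of a constant on $\Omega$. For $R\in\{\Rt,\Rf\}$, we obtain
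\begin{equation}
\label{eq:var}
\big(\E(\OOB-R)^2\big)^{1/2}\ge\var(\OOB^*)^{1/2}-O(n^{-3/2}).
\end{equation}

Let $\sigma_g=1$ if group $g$ has an even number of players of color $1$ in the learning sample, and $\sigma_g=-1$ otherwise, except that $\sigma_g=0$ if the group is empty. Let $\Sigma=\sum_g\sigma_g$. The colors are independent and uniform, so $\E\Sigma=0$ and $\E\Sigma^2\le D$. The loss $\ell_1^*$ involves no color if observation $1$ is a messenger, and only the colors of its own group $g(1)$ if it is a player. Hence
\begin{equation}
\label{eq:corr}
\E[\OOB^*\,\Sigma]=\E[\ell_1^*\Sigma]=\tfrac12\,\E[\ell_1^*\sigma_{g(1)}\mid\text{observation $1$ is a player}].
\end{equation}

Assume that observation $1$ is a player. Let $k_b$ be the number of other players of group $g(1)$, bin $b$ and color $1$. It is binomial with mean at most $m$, so $\max_bk_b\le2m$ except with probability $Le^{-m/3}=o(1)$. Also $|A_1|\ge q/4$ with probability $1-o(1)$. On these events, given the sample and $A_1$, the ideal predictions of the trees of $A_1$ at $X_1$ are i.i.d.\ with $\E v_b=\varphi(k_b)$. By Hoeffding's inequality, both signs have frequency at least $1/3$ and
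\[
\max_b|\bar v_b-\varphi(k_b)|<\frac{c_1}{2\sqrt m},
\]
except with probability $2e^{-cq}+4Le^{-cq/m}$. Since $q/m\ge(\log L)/c_0$, this probability tends to zero if $c_0$ is small enough.

When this holds, (b) and Lemma~\ref{L3} show that the OOB prediction is a decoder whose entries have the same parities as the $k_b$. It therefore lies on the branch $\sum_bk_b\bmod2$. This is the color of observation $1$ exactly when $\sigma_{g(1)}=1$. So, with probability $1-o(1)$,
\[
\ell_1^*=\tfrac54(1-\sigma_{g(1)})+O(n^{-4}).
\]
The quantity \eqref{eq:corr} is thus $-5/8+o(1)$. By the Cauchy--Schwarz inequality, $\var(\OOB^*)\ge1/(4D)$ for $n$ large. As $D\le n$, inequality \eqref{eq:var} concludes the proof. \qed

\section{Proof of Proposition~\ref{P1}}
\label{A3}

Write $q=q_n$. The space $\Y_n$ consists of the labels $a\in[n^3]$ and of one point $y_U$ for each set $U$ of labels with $1\le|U|\le n$. We put
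\[
d^2(a,y_U)=1+\frac{|U|}{2nq}\quad\text{if }a\in U,\qquad d^2(a,y_U)=2\quad\text{if }a\notin U\text{ and }|U|=n.
\]
All other pairs of distinct points are at squared distance $4$. Nonzero distances lie in $[1,2]$, so this is a metric.

Consider a nonempty list of at most $q$ labels whose set of values $U$ has at most $n$ elements. Its Fr\'echet function is at most $1+1/(2q)$ at $y_U$. It is strictly larger at $y_{U'}$ when $U'\supsetneq U$, and at least $1+1/q$ when $U'\not\supset U$. At a label of frequency $t$, it equals $4(1-t)$. Hence a Fr\'echet mean is either $y_U$ or a label in $U$, and it is $y_U$ if all frequencies are below $1/2$.

Let $Y$ be a uniform label, and let $X$ be independent of $Y$ and uniform on $[0,1]^p$ with $p=q^2n^3$. With probability tending to one, the $Y_i$ are distinct and every $A_i$ is nonempty. The list used to predict observation $i$ then has fewer than $n$ values and does not contain $Y_i$. Its loss is $4$, so $\OOB=4$.

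Each tree makes fewer than $n$ splits, and we may draw its split variables in advance. With probability at least $1-1/n$, no variable is drawn twice in the forest. Condition on such variables and on distinct outputs. A node is then impure exactly when it contains two distinct observations, so the partitions do not depend on the outputs. For a new input $X$, let $I_l$ be the index such that $T_l(X)=Y_{I_l}$. The $I_l$ are independent, because they involve different bags, seeds and input coordinates. By exchangeability, they are uniform on $[n]$.

The thinned list thus misses some $Y_i$ with probability at most $ne^{-q/(en)}\le n^{1-3/e}\to0$. Given its length $k\ge n$, some label has frequency at least $1/2$ with probability at most $n(2/\sqrt n)^k\to0$. A new output differs from all the $Y_i$ with probability tending to one. So the loss of the thinned forest at a new observation equals $2$ with probability tending to one, which gives $\E|\Rt-2|\to0$. The same argument applies to the whole forest. \qed

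\section{Proof of Theorem~\ref{T3}}
\label{A4}

We rescale so that $\diam(\Y)\le1$. Every Fr\'echet function is then $2$-Lipschitz.

\subsection{Sufficiency}

Assume that $\Y$ is well-posed. All limits below are uniform over the data and the base predictor. Let $\mu,y,y'$ be random, with $\E[F_\mu(y)-V(\mu)]\le\delta$ and $\E[F_\mu(y')-V(\mu)]\le\delta$. Markov's inequality gives
\begin{equation}
\label{eq:mod}
\E\,d(y,y')\le\bar\omega(\delta):=\omega(\sqrt\delta)+2\sqrt\delta.
\end{equation}

\paragraph{Finitely many trees.} We use the replace-one argument of \citet{shalev}, applied to Fr\'echet means by \citet{escande}. Let $\hat y$ be the mean of i.i.d.\ variables $W_1,\dots,W_k$ with law $\mu$. Let $\hat y^{l}$ be the mean after $W_l$ is replaced by an independent copy. Both are $2/k$-means of the original list, so
\begin{equation}
\label{eq:lln}
\E F_\mu(\hat y)=\frac1k\sum_l\E\,d^2(W_l,\hat y^{l})\le\frac1k\sum_l\E\,d^2(W_l,\hat y)+2\omega(2/k)\le V(\mu)+2\omega(2/k).
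\end{equation}

\paragraph{Removing one observation.} Fix $N\in\{n-1,n\}$ observations and an input $x$, and consider a uniform bag in $[N]^n$. Its \emph{pattern} is the partition of the $n$ draws according to their values. The number of blocks, divided by $N$, tends to $1-e^{-1}$ in probability. For $J\subset[N]$ with $|J|\le N/4$, draw a pattern conditioned on having at most $3N/4$ blocks, and assign distinct indices of $[N]\setminus J$ to its blocks uniformly at random. Let $\mu_J$ be the law of the prediction at $x$ from this bag.

Conditioning a uniform bag on avoiding $j$ reweights its pattern in proportion to the number of unused indices, and leaves the assignment uniform on $[N]\setminus\{j\}$. Hence the law of a tree prediction is within $o(1)$ of $\mu_\emptyset$ in total variation, and its law given that $j$ is out of bag is within $o(1)$ of $\mu_{\{j\}}$. Moreover, let $J$ be fixed and let $J'$ have a permutation invariant law, with $|J\cup J'|\le N/4$. By invariance under the permutations of $[N]\setminus J$,
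\begin{equation}
\label{eq:tower}
\E\,\mu_{J\cup J'}=\mu_J.
\end{equation}

For $0\le r\le r_0=\lfloor\log_2(N/4)\rfloor$, let $J_r$ be the set of values of $2^r$ independent uniform indices, and let $V_r=\E V(\mu_{J_r})\in[0,1]$. Since $V$ is concave, \eqref{eq:tower} shows that $V_r$ is nonincreasing. So there is $r<r_0$ with $V_r-V_{r+1}\le\delta:=1/r_0$.

Choose a $\delta$-mean $y_J$ of each $\mu_J$, and let $J,J'$ be independent copies of $J_r$. Their union is distributed as $J_{r+1}$. By \eqref{eq:tower},
\[
\E\big[F_{\mu_{J\cup J'}}(y_J)-V(\mu_{J\cup J'})\big]\le V_r+\delta-V_{r+1}\le2\delta,
\]
and the same holds for $y_{J'}$. By \eqref{eq:mod}, $\E\,d(y_J,y_{J'})\le\bar\omega(2\delta)$. Using the independence of $J$ and $J'$, we get
\[
V(\mu_\emptyset)\le\E F_{\mu_\emptyset}(y_{J'})=\E F_{\mu_J}(y_{J'})\le V_r+\delta+2\bar\omega(2\delta)\le V_0+o(1).
\]
Consequently,
\[
\frac1N\sum_{j=1}^N\big[F_{\mu_{\{j\}}}(y_\emptyset)-V(\mu_{\{j\}})\big]=F_{\mu_\emptyset}(y_\emptyset)-V_0=o(1).
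\]
Now grow $k$ trees. The number of them that avoid $j$ tends to infinity in probability with $k$. By \eqref{eq:lln} and \eqref{eq:mod}, the forest is close to $y_\emptyset$ in expectation, and so is the sub-forest that avoids a uniformly chosen $j$. Thus
\begin{equation}
\label{eq:loo}
\frac1N\sum_{j=1}^N\E\,d\big(f_{[k]}(x),f_{A_j}(x)\big)\to0\qquad\text{as }\min(n,k)\to\infty.
\end{equation}

\paragraph{Conclusion.} We use $\bar R$ and $g_i$ from Appendix~\ref{A1}. With $N=n$, \eqref{eq:loo} gives $\E|\Rf-\bar R|\to0$. For $i=1,2$, let $g_i'=\ell(Z_i,A_1\cap A_2)-R(A_1\cap A_2)$. Applying \eqref{eq:loo} with $N=n-1$ to the trees of $A_i$, and using exchangeability, we get $\E|g_i-g_i'|\to0$. The sub-forest $f_{A_1\cap A_2}$ is independent of $(Z_1,Z_2)$, so $\E g_1'g_2'=0$. Hence $\E g_1g_2\to0$, and (ii) follows from \eqref{eq:cov}.

\subsection{Necessity}

Assume that $\Y$ is not well-posed. There is $\varepsilon\in(0,1]$ such that, for every $\delta>0$, some $\mu$ has two $\delta$-means $y,y'$ with $d(y,y')\ge\varepsilon$. We may take $\mu$ finitely supported, since by separability every Fr\'echet function is a uniform limit of those of such measures.

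Fix $n\ge2$. Let $\kappa=n!/n^n$, $\xi=\varepsilon/10$, $t=\kappa\xi^2/2$ and $\delta=t\xi^2/2$. Take the corresponding $\mu,y,y'$, and define
\[
\nu_0=(1-t)\mu+t\,\delta_y,\qquad\nu_1=(1-\kappa)\nu_0+\kappa\,\delta_{y'},
\]
where $\delta_y$ denotes a Dirac mass. Comparing with $y$ shows that a $\delta$-mean $w$ of $\nu_0$ satisfies $t\,d^2(w,y)\le2\delta$, so $d(w,y)\le\xi$. The point $y'$ is a $(\delta+t)$-mean of $\nu_0$. Hence a $\delta$-mean $w$ of $\nu_1$ satisfies $\kappa\,d^2(w,y')\le2\delta+t\le2t$, so $d(w,y')\le\xi$.

Let $X$ be uniform on $[0,1]$ and $Y=y$. The base predictor returns the constant $y'$ if its $n$ inputs are distinct, which has probability $\kappa$. Otherwise it returns a constant drawn from $\nu_0$. Its predictions have law $\nu_1$, while those indexed by any $A_i$ have law $\nu_0$. These laws are finitely supported, so the empirical Fr\'echet functions converge uniformly as $q\to\infty$. Almost surely, for $q$ large enough, we thus have $\OOB\le\xi^2$ and $\Rf\ge(\varepsilon-\xi)^2$. The difference is at least $4\varepsilon^2/5$ for every $n$, so (ii) fails. \qed

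\begin{thebibliography}{99}

\bibitem[Acharya et~al.(2020)]{acharya} Acharya, J., Canonne, C.~L., and Tyagi, H. (2020). Inference under information constraints I: Lower bounds from chi-square contraction. \emph{IEEE Transactions on Information Theory}, 66.

\bibitem[Bayle et~al.(2020)]{bayle} Bayle, P., Bayle, A., Janson, L., and Mackey, L. (2020). Cross-validation confidence intervals for test error. \emph{Advances in Neural Information Processing Systems}, 33.

\bibitem[Bousquet and Elisseeff(2002)]{bousquet} Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. \emph{Journal of Machine Learning Research}, 2.

\bibitem[Breiman(2001)]{breiman} Breiman, L. (2001). Random forests. \emph{Machine Learning}, 45.

\bibitem[Bult\'e and S{\o}rensen(2023)]{bulte} Bult\'e, M. and S{\o}rensen, H. (2023). Medoid splits for efficient random forests in metric spaces. arXiv:2306.17031.

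\bibitem[Capitaine et~al.(2019)]{capitaine} Capitaine, L., Bigot, J., Thi\'ebaut, R., and Genuer, R. (2019). Fr\'echet random forests for metric space valued regression with non euclidean predictors. arXiv:1906.01741.

\bibitem[Escande(2024)]{escande} Escande, P. (2024). On the concentration of the minimizers of empirical risks. \emph{Journal of Machine Learning Research}, 25.

\bibitem[Gallager(1988)]{gallager} Gallager, R.~G. (1988). Finding parity in a simple broadcast network. \emph{IEEE Transactions on Information Theory}, 34.

\bibitem[Goyal et~al.(2008)]{goyal} Goyal, N., Kindler, G., and Saks, M. (2008). Lower bounds for the noisy broadcast problem. \emph{SIAM Journal on Computing}, 37.

\bibitem[Kearns and Ron(1999)]{kearns} Kearns, M. and Ron, D. (1999). Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. \emph{Neural Computation}, 11.

\bibitem[Liang and Barber(2023)]{liang} Liang, R. and Barber, R.~F. (2023). Algorithmic stability implies training-conditional coverage for distribution-free prediction methods. arXiv:2311.04295.

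\bibitem[Qiu et~al.(2022)]{qiu} Qiu, R., Yu, Z., and Zhu, R. (2022). Random forest weighted local Fr\'echet regression with random objects. arXiv:2202.04912.

\bibitem[Rogers and Wagner(1978)]{rogers} Rogers, W.~H. and Wagner, T.~J. (1978). A finite sample distribution-free performance bound for local discrimination rules. \emph{The Annals of Statistics}, 6.

\bibitem[Rudelson and Vershynin(2013)]{rudelson} Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-gaussian concentration. \emph{Electronic Communications in Probability}, 18.

\bibitem[Serrano and Garc\'ia-Portugu\'es(2025)]{serrano} Serrano, D. and Garc\'ia-Portugu\'es, E. (2025). Out-of-bag prediction balls for random forests in metric spaces. Preprint.

\bibitem[Shalev-Shwartz et~al.(2010)]{shalev} Shalev-Shwartz, S., Shamir, O., Srebro, N., and Sridharan, K. (2010). Learnability, stability and uniform convergence. \emph{Journal of Machine Learning Research}, 11.

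\bibitem[Soloff et~al.(2024a)]{soloffa} Soloff, J.~A., Barber, R.~F., and Willett, R. (2024a). Bagging provides assumption-free stability. \emph{Journal of Machine Learning Research}, 25.

\bibitem[Soloff et~al.(2024b)]{soloffb} Soloff, J.~A., Barber, R.~F., and Willett, R. (2024b). Stability via resampling: statistical problems beyond the real line. arXiv:2405.09511.

\bibitem[Sturm(2003)]{sturm} Sturm, K.-T. (2003). Probability measures on metric spaces of nonpositive curvature. \emph{Contemporary Mathematics}, 338.

\bibitem[Talagrand(1996)]{talagrand} Talagrand, M. (1996). How much are increasing sets positively correlated? \emph{Combinatorica}, 16.

\bibitem[Wang et~al.(2023)]{wang} Wang, Y., Wu, H., and Nettleton, D. (2023). Stability of random forests and coverage of random-forest prediction intervals. arXiv:2310.18814.

\end{thebibliography}

\end{document}
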